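# A Depth-Squared Law Limits Spurious Feature Diversification in Linearly Merged Mask Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2024a) attribute the out-of-distribution (OOD) gain of an ensemble to the diversity of its spurious features. They analyze averages of two models, each made of a feature mask and a linear head. We ask how much diversity can be extracted from $M$ models by any linear merging of their weights.

We keep their data model, with orthogonal features and vanishing noise, and allow $L$ layers by stacking copies of the mask. Their case is $L=2$. Our lower bounds cover every rule that evaluates arbitrarily many layer-wise linear merges on a test input and combines the outputs in any way. For this class we determine the worst-case OOD error exponent exactly, as the number of features grows. Without invariant features, it is a $\Theta(\min\{1,L^2/M\})$ fraction of the exponent of a model that weights all learned features equally. The barrier also appears when models learn features independently with power-law probabilities. There, up to constants, any number of models is worth only the union of $L^2$ of them.

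We then construct Chebyshev soups, a family of $L$ explicit networks that extrapolate between the uniform weight average and an initialization with open masks. The best of them is asymptotically minimax optimal as $L^2/M\to0$. With nonnegative coefficients, the worst-case fraction stays at order $1/M$ for every depth.

## 1 Introduction

Models trained for the same task can be combined in two standard ways. An output space ensemble (OSE) averages their logits, and a weight space ensemble (WSE) averages their parameters. Both improve OOD accuracy (Wortsman et al., 2022a;b; Ramé et al., 2022).

Lin et al. (2024a) explain this with two mechanisms. First, different models learn different spurious features, and a larger collection of such features rarely fails all at once. Second, WSE amplifies the features that the models share, which helps when those features are invariant.

Their results concern averages of two models. In practice one can add models, tune a coefficient for each layer (Yang et al., 2024; Lin et al., 2024b), use negative coefficients (Ilharco et al., 2023), or calibrate and vote. We determine how far all of these together can go in their setting. Appendix A discusses related works.

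**An obstacle from shared features.** A feature learned by all $M$ models receives $M$ times the OSE weight of a feature learned by one model. In a two-layer WSE it receives $M^2$ times that weight. A small set of shared features can therefore outvote the rest. We show that this can defeat every rule on the outputs, although one weight space merge with a negative coefficient escapes it.

**A depth-squared law.** In a merged network with $L$ layers, the weight of a feature is a degree-$L$ polynomial in the record of which models learned it. Using all features equally means approximating the OR function. Classical results show that the best achievable ratio of largest to smallest weight is about $M/L^2$ when $L^2\le M$ (Linial & Nisan, 1990; Nisan & Szegedy, 1994). We prove that this ratio determines the exact worst-case error exponent, even under nonlinear post-processing.

**An optimal method.** When $L^2\ll M$, a single merged network reaches the worst-case limit asymptotically. Its coefficients come from the zeros of a Chebyshev polynomial.

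All results are for the linear mask networks of Section 3.1. Our contributions are:

- We exhibit $M$ two-layer models for which one weight space merge has $\Omega(M)$ times the error exponent of every output space rule. Without invariant features, no larger order is possible (Proposition 1, Section 3.3).
- We find the exact worst-case exponent of merge-based rules for all $M$ and $L$, as the number of features grows (Proposition 2).
- For independently trained models with power-law feature probabilities, we show that both mechanisms of Lin et al. saturate at $\min\{M,L^2\}$ models, up to constants (Proposition 3).
- Using an initialization with open masks, we give $L$ explicit merges, one of which attains the worst-case exponent up to a factor $1-o(1)$ as $L^2/M\to0$ (Proposition 4).

## 2 Understanding Linear Merging via Shared Features

**Counting a feature many times.** Consider two-layer models $w_m^\top x\Phi_m$, where $\Phi_m$ is a binary mask. Let $\bar w$ and $\bar\Phi$ be the average head and mask. Suppose a fraction $s$ of the models has learned some feature. OSE gives that feature weight $s$. WSE gives it weight $s^2$, with one factor from each layer. Both weights are very uneven when $s$ ranges from $1/M$ to $1$.

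**Using a layer as a filter.** Now replace $\bar\Phi$ by $\mathbf 1-\bar\Phi$. The weight becomes $s(1-s)$. Features learned by every model vanish, and features learned by exactly one model keep a common positive weight.

Each additional layer can place one more zero. The question is whether a few layers can flatten the weights for every pattern of sharing, possibly with different coefficients for different models. Section 3 shows that order $\sqrt M$ layers are needed.

## 3 Analysis on the Limits of Diversification

### 3.1 Theoretical Settings

**Notation.** There are $K\ge2$ classes and a shift probability $p\in(0,1)$. We write $e_c$ for the $c$th unit vector in $\mathbb R^K$, $\mathbf 1_A$ for the indicator vector of $A\subseteq[M]$, and $|z|$ for the number of ones in $z$. Unless stated otherwise, constants depend only on $K$ and $p$. Put

$$a=1-p+\frac pK,\qquad b=\frac pK,\qquad \tau=\frac12\log\frac ab,\qquad \beta=\log\frac1b .$$

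**Definition 1 (Data generation process; Lin et al., 2024a).** The label $y$ is uniform on $[K]$. The input $x$ has columns $x_j=\mu_j(\xi_j)+\sigma g_j$. Here $\mu_j(c)$ is the $c$th column of $\mu_j\in\mathbb R^{d\times K}$, and the $g_j$ are independent standard Gaussian vectors. We call $\xi_j$ the *vote* of feature $j$.

An invariant feature always votes $y$. In OOD, spurious features vote independently given $y$. Each votes for $y$ with probability $a$ and for each other class with probability $b$.

This is their distribution after averaging over the random shift, so our error is one minus their OOD accuracy. Ties between logits are broken uniformly at random.

**Definition 2 (Individual models).** A network of depth $L$ is

$$f(x)=w^\top x\,(\Phi^1\odot\cdots\odot\Phi^{L-1}),$$

where $\odot$ is the entrywise product. A *pool* consists of $M$ such networks. Model $m$ learns a feature set $\mathcal F_m$. All its masks equal the indicator of $\mathcal F_m$, and its head is $w_m=\sum_{j\in\mathcal F_m}\mu_j$.

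The *signature* $z_j\in\{0,1\}^M$ records which models learn feature $j$. We write $\mathcal V$ and $\mathcal S$ for the invariant and spurious features with $z_j\ne0$, and $n_v,n_s$ for their numbers. The *initialization* has head $0$ and all masks equal to $\mathbf 1$.

For $L=2$ these are the models of Lin et al., whose Lemma 5 gives this head up to scale. Depth does not change what an individual model computes.

**Definition 3 (Linear merges and merge-based rules).** In a *linear merge*, each layer is a real linear combination of the corresponding layers of the $M$ models and the initialization. Coefficients may differ between layers.

A *merge-based rule* is any function, possibly randomized, of the outputs of all linear merges on the test input. It may depend on $p$, on the pool, and on which features are invariant. It has no other information about the realized shift. We write $\mathcal R_L$ for the smallest OOD error of such a rule.

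**Remark.** This class contains weighted soups, layer-wise task arithmetic, and the rescaling that Lin et al. use to model over-confidence. It also contains voting, stacking, and input-dependent coefficients computed from model outputs.

**Assumption 1 (Orthogonal features).** The vectors $\mu_j(c)$ are orthonormal.

**Assumption 2 (Vanishing noise).** Results are stated for $\sigma=0$.

**Remark.** Our lower bounds on the error hold unchanged for every $\sigma\ge0$. For a fixed pool, the upper bounds acquire an additive term that vanishes as $\sigma\to0$. See Appendix B.1.

**The profile of a merge.** Let $\mathcal P_L$ be the space of multilinear polynomials on $\{0,1\}^M$ of degree at most $L$ with $P(0)=0$. Its dimension is $D=\sum_{i=1}^L\binom Mi$.

A merged head has the form $\sum_jh_0(z_j)\mu_j$ with $h_0$ linear. The $j$th entry of the $\ell$th merged mask is $h_\ell(z_j)$ with $h_\ell$ affine. By orthogonality, the merge outputs

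$$f_P(x)=\sum_jP(z_j)\,e_{\xi_j},\qquad P=h_0h_1\cdots h_{L-1}\in\mathcal P_L. \tag{1}$$

We call $P$ its *profile*. Every monomial in $\mathcal P_L$ is a profile, so $f_P$ is a merge-based rule for every $P\in\mathcal P_L$.

Linear profiles are exactly the linear combinations of the individual outputs. Hence $\mathcal R_1$ is the error of the best output space rule, linear or not.

The *union model* gives weight $1$ to every learned feature. It is obtained by taking the entrywise maximum of the masks and refitting the head.

Finally, define

$$\psi(u)=-\log\big(ae^{-\tau u}+be^{\tau u}+(K-2)b\big),\qquad \psi_*=\psi(1)>0 .$$

A spurious feature of weight $u$ contributes $\psi(u)$ to the Chernoff exponent. The union model has error at most $(K-1)e^{-\psi_*(n_v+n_s)}$ by Lemma 1.

### 3.2 Theoretical Results

We begin with the situation of Section 2 and then treat arbitrary pools.

**Example 1 (Illustrative example).** There are $M\ge2$ models and no invariant features. All models share $n$ spurious features, and each has $n$ more of its own.

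**Proposition 1 (Illustrative example).** *Consider Example 1 under Assumptions 1–2.*

*(a) At any depth, a merge with nonnegative coefficients has error at least $\frac12e^{-\beta n}$. So does any nonnegative combination of the outputs of such merges.*

*(b) For fixed $M$ and $n\to\infty$, we have $\mathcal R_1\ge e^{-\beta n-o(n)}$.*

*(c) The two-layer merge $\bar w^\top x(\mathbf 1-\bar\Phi)$ has error at most $(K-1)e^{-\psi_*Mn}$.*

One individual model already has error at most $(K-1)e^{-2\psi_*n}$. In (a) and (b), adding models therefore improves the exponent by at most a constant factor.

For general pools, the relevant quantity is the least possible imbalance of the weights:

$$\kappa=\kappa_{M,L}=\min\Big\{\max_{z\ne0}P(z):\ P\in\mathcal P_L,\ \min_{z\ne0}P(z)\ge1\Big\}.$$

Classical arguments, recalled in Lemma 3, give

$$\kappa_{M,1}=M,\qquad \big|\kappa_{M,L}-M/L^2\big|\le1. \tag{2}$$

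For $\rho\ge0$, define

$$E_{M,L}(\rho)=\sup_{u\ge0}\Big\{\tau\rho u+\min\{\psi(u),\psi(\kappa u)\}\Big\}.$$

**Proposition 2 (General results for merge-based rules).** *Consider Definitions 1–3 under Assumptions 1–2, with $M,L\ge1$.*

*(a) There is a merge-based rule, depending only on $M$ and $L$, whose error on every pool with $n_s\ge1$ is at most*

$$(K-1)\exp\big(-n_sE_{M,L}(n_v/n_s)\big).$$

*Its error is zero if $n_v>\kappa n_s$.*

*(b) Let $0\le\rho<\kappa$ and $N\ge D$. There is a pool with $N\le n_s\le N+CD^{5/2}\sqrt N$ and $\rho N\le n_v\le\rho N+D+1$ such that*

$$\mathcal R_L\ge\exp\big(-NE_{M,L}(\rho)-CD^{5/2}\sqrt N\big).$$

*If $\rho=0$, this pool has no invariant features.*

Thus $E_{M,L}(\rho)$ is the exact worst-case exponent per spurious feature when $n_s\to\infty$ and $n_v/n_s\to\rho<\kappa$. No Gaussian approximation is involved. Two special cases are

$$E_{M,L}(0)=\psi\Big(\frac2{\kappa+1}\Big)=\Theta\Big(\min\Big\{1,\frac{L^2}M\Big\}\Big) \tag{3}$$

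and, for fixed $\rho$ and $L^2/M\to0$,

$$E_{M,L}(\rho)=(1+o(1))\,2\tau(\rho+1-p)\,\frac{L^2}M. \tag{4}$$

**Intuition of the proof** (full proof in Appendix C.2). Duality gives two distributions on signatures, a light one and a heavy one. Every merge gives the heavy distribution exactly $\kappa$ times the average weight of the light one. A small heavy group can then cancel a large light group in all merges at once.

Approximate cancellation would not suffice, because a nonlinear rule could read the label from the remainder. We add $o(N)$ features that can absorb the remainder exactly. This produces pairs of inputs with different labels on which every linear merge returns the same logits.

### 3.3 Output versus weight space ensembles with many models

Table 1 compares the methods. At the depth studied by Lin et al., the worst-case exponent in weight space is asymptotically four times that of the best output space rule as $M\to\infty$. At depth $L$ the factor is $L^2$.

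| Method | Worst-case exponent per feature |
|---|---|
| Best individual model | $\Theta(1/M)$ |
| Best nonnegative merge, any depth | $\Theta(1/M)$ |
| Best output space rule | $(1+o(1))\,2\tau(1-p)/M$ |
| Best merge-based rule | $(1+o(1))\,2\tau(1-p)L^2/M$ |
| Best Chebyshev soup (Section 4) | $(1+o(1))\,2\tau(1-p)L^2/M$ |
| Union model | $\Theta(1)$ |

*Table 1: Pools without invariant features. First $n_s\to\infty$, then $L^2/M\to0$.*

The first two rows follow from Proposition 1(a) and Lemma 1, since some model has at least $n_s/M$ features.

On a particular pool the gap can be larger, and Proposition 1 gives a factor $\Omega(M)$ at depth two. When $n_v=0$ this order is maximal. The best individual model has exponent at least $\psi_*/M$ per feature. No rule exceeds $\beta$ per feature, because every vote pattern has probability at least $b^{n_s}$ under every label.

### 3.4 Independently trained models

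The pools in Proposition 2(b) are chosen adversarially. We now show that the same limit arises when models learn features independently and some features are easier to learn than others.

**Definition 4 (Power-law pools).** Fix $\gamma\in[0,1)$ and let $\nu(dq)=q^{-1-\gamma}dq$ on $(0,1)$. The spurious features are the points $q_j$ of a Poisson process with intensity $n\nu$. Each model learns feature $j$ independently with probability $q_j$. In addition, $\lfloor\rho n\rfloor$ invariant features are learned by every model.

The spurious part is an Indian buffet process (Griffiths & Ghahramani, 2011; Teh & Görür, 2009). Fully shared invariant features are the situation that favors WSE in Lin et al.

The expected number of spurious features in the union of $m$ models is $nU(m)$, where

$$U(m)=\int_0^1\big(1-(1-q)^m\big)\,\nu(dq).$$

This is of order $\log(m+1)$ if $\gamma=0$, and of order $m^\gamma$ otherwise. The available diversity thus grows without bound as models are added.

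**Proposition 3 (Saturation at $L^2$ models).** *Consider Definition 4 under Assumptions 1–2, and put $M_*=\min\{M,L^2\}$. There are $c,C>0$, depending only on $K,p,\gamma$, such that the following hold for fixed $M,L,\rho$, with probability tending to one as $n\to\infty$.*

*(a) If $\rho\le1/(16M_*)$, then*

$$e^{-CnU(M_*)}\le\mathcal R_L\le e^{-cnU(M_*)}.$$

*(b) If $\rho\ge C/M_*$, then a single linear merge is correct for all values of the spurious votes.*

Part (a) limits diversification. Beyond $L^2$ models, the best exponent improves by at most a constant factor, while that of the union model grows at least like $U(M)$.

Together, (a) and (b) limit the amplification of shared invariant features. The threshold in $\rho$ for zero error has order $1/M_*$. By comparison, the uniform WSE needs $\rho\ge1/(L-\gamma)$ for every $M$ (Appendix C.3). So for $M\ge L^2$, tuning the coefficients improves the dependence on depth quadratically, and no more.

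## 4 CHEbyShev Soups (CHESS)

The rule in Proposition 2(a) sums the outputs of several merges, whereas WSE is attractive because it produces one network. We now show that one network suffices asymptotically.

For $\ell=1,\dots,L$, the $\ell$th *Chebyshev soup* has head $\ell^2\bar w$ and masks

$$\Phi^i=\mathbf 1-\frac{\bar\Phi}{\sin^2(i\pi/\ell)}\quad(1\le i<\ell),\qquad \Phi^i=\mathbf 1\quad(\ell\le i<L).$$

It uses only the uniform average and the initialization. Like WiSE-FT (Wortsman et al., 2022b), it combines two parameter vectors. Here the coefficients depend on the layer and extrapolate. For $\ell=2$ it is the merge of Proposition 1(c), up to scale.

Write $|z|/M=\sin^2\theta$ with $\theta\in[0,\pi/2]$. By Lemma 4, the profile is

$$P_\ell(z)=\sin^2(\ell\theta).$$

No feature receives weight above $1$, and for $\ell^2\ll M$ a feature learned by a single model receives about $\ell^2/M$.

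**Proposition 4 (Guarantees for CHESS).** *Under Assumptions 1–2, on every pool, the best of the $L$ Chebyshev soups has error at most $(K-1)e^{-J}$, where $J$ satisfies both*

$$\text{(a)}\quad J\ge\frac{\psi_*}8\min\Big\{1,\frac{L^2}M\Big\}(n_v+n_s),$$

$$\text{(b)}\quad J\ge\Big(1-C\frac{L^2}M\Big)\,2\tau\big(n_v+(1-p)n_s\big)\frac{L^2}M .$$

Part (a) matches (3) up to a constant. Part (b) matches (4), including the constant. For (a), it suffices to choose the $\ell$ that maximizes $\sum_jP_\ell(z_j)$. This needs neither data nor knowledge of which features are invariant.

## A Related Works

### A.1 A review of existing results

**Feature diversification.** The closest work is Lin et al. (2024a), which supplies our data model. They observed that a feature shared by two models has relative weight $2$ in OSE and $4$ in WSE, and equation (1) generalizes this observation. Lin et al. (2024b) use the same two-model theory to motivate layer-dependent interpolation. Hao et al. (2025) study weight ensembles in overparameterized linear regression. Qu & Horváth (2025) expand merged deep linear networks and show that interpolation shrinks features across layers.

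**Saturation of merging.** Ramé et al. (2022) isolate a covariance term that uniform averaging does not remove. Z. Wang et al. (2025) derive a variance floor for convex combinations of equicorrelated Gaussian parameters. Y. Wang et al. (2026) derive a loss floor with a $1/M$ correction for equal coefficients. Li et al. (2026) show that summing updates over-counts shared spectral directions, and they correct this by rescaling singular values.

### A.2 How this work differs

**Difference from existing saturation results.** The floors above concern equal or convex coefficients, and they do not bound the classification error of other rules. Propositions 1 and 4 show that, in our setting, such floors can be broken by extrapolating layer by layer. Proposition 2 identifies the limit that remains under arbitrary coefficients and arbitrary post-processing.

**Ideas taken from other areas.** Lemma 3 is classical. The quantity $\kappa$, its dual and the Chebyshev bound come from approximate inclusion-exclusion (Linial & Nisan, 1990). The lower estimate follows Nisan & Szegedy (1994), with the symmetrization of Minsky & Papert (1969).

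Exponential tilting is standard (Chernoff, 1952). Averaging $\sin^2(\ell\theta)$ over $\ell$ is the device of Boyer et al. (1998) for quantum search with an unknown number of solutions. Appendix B.2 applies the probabilistic polynomial of Aspnes et al. (1994).

Our additions are the connection to merging, the indistinguishability argument of Lemma 2, and Propositions 1–4.

## B Discussions on the Theoretical Model

### B.1 Noise and scope

For $\sigma>0$, the output of a merge is (1) plus a term that depends only on the vectors $g_j$. These are independent of the label and the votes. A rule that sees noiseless outputs can therefore simulate the noisy ones, so our lower bounds persist. Our upper bounds count ties as errors. On the remaining vote patterns the margin is positive, and the chance that noise overturns it vanishes with $\sigma$.

The lower bounds concern worst-case and power-law pools. Other pools can be easy: with disjoint feature sets, OSE already equals the union model. Merges that act nonlinearly on parameters, such as TIES (Yadav et al., 2023), are outside Definition 3. We prove nothing about nonlinear activations, and we have not tested CHESS on trained networks.

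### B.2 How large a hard pool must be

The remainder in Proposition 2(b) is negligible once $N\gg M^2D^5$. This is polynomial in $M$ at fixed depth, and in general $\log N=O(L\log(M+1))$ suffices. Exponential growth in $L/\log M$ cannot be avoided.

**Proposition 5.** *Under Assumptions 1–2, suppose a pool has $N$ features and $L>2e(1+\log_2M)\log N$. Then some merge-based rule equals the union model.*

*Proof.* Choose $i$ uniformly from $\{0,\dots,\lfloor\log_2M\rfloor\}$. Put each model in a set $A$ independently with probability $r=2^{-i-1}$, and let $h(z)=\sum_{m\in A}z(m)$.

If $|z|=k$ and $2^i\le k<2^{i+1}$, then $h(z)=1$ with conditional probability $kr(1-r)^{k-1}\ge1/(2e)$. Take $L$ independent copies $h_1,\dots,h_L$. By a union bound, with positive probability every signature in the pool has some $h_\ell(z)=1$. Then $1-\prod_\ell(1-h_\ell)$ lies in $\mathcal P_L$ and equals $1$ on the pool. ∎

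## C Proofs

The function $\psi$ is smooth and concave. It satisfies $\psi(0)=0$, $\psi'(0)=\tau(1-p)$ and $\psi(2-u)=\psi(u)$. Hence its maximum is $\psi_*$, and it is nonnegative on $[0,2]$. Concavity and $a\ge b$ give

$$\psi_*u\le\psi(u)\ \ (0\le u\le1),\qquad \psi(u)\le\min\{\tau|u|,\ \beta-\tau|u|\}\ \ (u\in\mathbb R). \tag{5}$$

For a given pool, define

$$G(P)=\tau\sum_{j\in\mathcal V}P(z_j)+\sum_{j\in\mathcal S}\psi(P(z_j)).$$

We use Markov's polynomial inequality (Borwein & Erdélyi, 1995) in the following form. Suppose $R$ has degree at most $k$, and its values on an interval of length $\ell$ lie in a range of width $W$. Then $|R'|\le k^2W/\ell$ on that interval.

The auxiliary lemmas are in Appendix C.5.

### C.1 Proof of Proposition 1

(a) The profile $P$ has nonnegative coefficients and no constant term, so $P(\mathbf 1)\ge\sum_mP(\mathbf 1_{\{m\}})$. Fix a wrong class. With probability $b^n$, all shared features vote for it. Its logit is then at least $nP(\mathbf 1)$, while the true logit is at most $n\sum_mP(\mathbf 1_{\{m\}})$. The conditional error is at least $1/2$.

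(b) Apply Lemma 2 with $L=1$ and $N=(M+1)n$, so that $t=O_M(\sqrt n)$. For large $n$, delete $t$ private features of each model to obtain a pool $Z$. Then $Z^+$ is the original pool. For linear $P$, Jensen's inequality and (5) give, on $Z$,

$$G(P)\le M(n-t)\,\psi\big(P(\mathbf 1)/M\big)+n\psi(P(\mathbf 1))\le n\tau|P(\mathbf 1)|+n\big(\beta-\tau|P(\mathbf 1)|\big)=\beta n .$$

Lemma 2 yields the claim.

(c) The profile is $s(1-s)$ with $s=|z|/M$. After a positive rescaling, it equals $1$ on the $Mn$ private features and $0$ on the shared ones. Apply Lemma 1. ∎

### C.2 Proof of Proposition 2

**(a) Upper bound.** Choose $P\in\mathcal P_L$ with $1\le P(z)\le\kappa$ for all $z\ne0$. For $u>0$, the rules $f_P$ and $f_{uP}$ agree. By concavity,

$$G(uP)\ge\tau n_vu+n_s\min\{\psi(u),\psi(\kappa u)\}.$$

Apply Lemma 1 and optimize over $u$. If $n_v>\kappa n_s$, the invariant features outweigh all spurious features together, so the error is zero.

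**(b) A one-dimensional saddle point.** Write $E=E_{M,L}(\rho)$, which is finite by (5) because $\rho<\kappa$. Define the concave functions

$$H_\lambda(u)=\tau\rho u+\lambda\psi(u)+(1-\lambda)\psi(\kappa u),\qquad \lambda\in[0,1].$$

We claim that some $\lambda$ satisfies $\sup_{u\in\mathbb R}H_\lambda(u)\le E$.

Let $u_0=2/(\kappa+1)\le1$. By the symmetry of $\psi$ about $1$, we have $\psi(\kappa u_0)=\psi(u_0)$, and $\psi(\kappa u)\le\psi(u)$ for $u\ge u_0$.

If $H_0'(u_0)\ge0$, the supremum of $H_0$ can be taken over $u\ge u_0$, where $H_0\le E$. Otherwise $H_0'(u_0)<0\le H_1'(u_0)$, so some $\lambda$ has $H_\lambda'(u_0)=0$. For this $\lambda$, we get $\sup H_\lambda=H_\lambda(u_0)\le E$. This proves the claim.

**The hard pool.** Take $\pi_-$ and $\pi_+$ from Lemma 3. For each $z$ in the union of their supports, put

$$v_z=\rho N\pi_-(z),\qquad s_z=N\big(\lambda\pi_-(z)+(1-\lambda)\pi_+(z)\big).$$

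Let $Z$ have $\lceil v_z\rceil$ invariant and $\lceil s_z\rceil+1$ spurious features of signature $z$.

At each signature, rounding adds $\tau\delta P(z)+\delta'\psi(P(z))$ to $G(P)$, where $0\le\delta<1\le\delta'<2$. By (5) this is at most $2\beta$. There are at most $2(D+1)$ signatures. Jensen's inequality and $\mathbb E_{\pi_+}P=\kappa\,\mathbb E_{\pi_-}P$ give, for all $P\in\mathcal P_L$,

$$G(P)\le NH_\lambda(\mathbb E_{\pi_-}P)+4\beta(D+1)\le NE+4\beta(D+1).$$

The pool $Z$ has at most $N+4(D+1)\le9N$ spurious features. By Lemma 2, the padded pool $Z^+$ has the stated size and error.

**Equations (3) and (4).** On $[0,u_0]$, the function defining $E$ equals $H_1$, which is nondecreasing there. On $[u_0,\infty)$ it equals $H_0$, and $H_0'(u_0)=\tau\rho-\kappa\psi'(u_0)$. Therefore

$$E=\tau\rho u_0+\psi(u_0)\qquad\text{whenever }\ \tau\rho\le\kappa\psi'(u_0).$$

This condition holds for $\rho=0$. It also holds for any fixed $\rho$ once $\kappa$ is large. Now use (2), (5) and $\psi'(0)=\tau(1-p)$. ∎

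### C.3 Proof of Proposition 3

The number of spurious features with signature $z\ne0$ is Poisson with mean $n\omega_z$, where

$$\omega_z=\int q^{|z|}(1-q)^{M-|z|}\,\nu(dq)\in(0,\infty),\qquad \sum_{z\ne0}\omega_z=U(M).$$

Each count is therefore $(1+o(1))n\omega_z$ in probability.

**(a) Upper bound on the error.** Apply Proposition 4(a) to the first $M_*$ models. Their union has $(1+o(1))nU(M_*)$ spurious features, and $L^2\ge M_*$.

**Lower bound on the error.** We first show that every $P\in\mathcal P_L$ satisfies

$$\Gamma(P):=\frac{\tau|P(\mathbf 1)|}{8M_*}+\sum_{z\ne0}\omega_z\psi(P(z))\le CU(M_*). \tag{6}$$

Suppose $M\le L^2$. Then $\omega_{\mathbf 1}=1/(M-\gamma)\ge1/(8M_*)$, and (5) gives $\Gamma(P)\le\beta U(M)$.

Suppose $M>L^2$. Let $R(q)$ be the mean of $P(z)$ when the entries of $z$ are independent Bernoulli$(q)$ variables. Then $R$ has degree at most $L$, with $R(0)=0$ and $R(1)=P(\mathbf 1)$. Since $\psi(P(0))=0$, Jensen's inequality bounds the sum in (6) by $\int\psi(R)\,d\nu$.

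Take $I$ and $q_0=\delta/L^2$ from Lemma 5. Use $\psi(u)\le\tau|u|$ on $(0,q_0)$ and $\psi(u)\le\beta-\tau|u|$ on $[q_0,1)$. This gives

$$\Gamma(P)\le\frac{\tau I}2+\frac{\tau I}4-\frac{3\tau I}4+\beta\,\nu([q_0,1))=\beta\,\nu([q_0,1)).$$

For $q\ge q_0$ we have $1-(1-q)^{L^2}\ge1-e^{-\delta}$. So $\nu([q_0,1))\le U(L^2)/(1-e^{-\delta})$, which proves (6).

Now fix $\eta\in(0,1/2]$ with $2\eta U(M)\le U(M_*)$. Take $t=O_{M,\gamma}(\sqrt n)$ from Lemma 2 with $N=2nU(M)$. Delete $t$ spurious features of each signature $\mathbf 1_A$ with $1\le|A|\le L$.

With probability tending to one, this deletion is possible, and the remaining pool $Z$ has between $(1-\eta)n\omega_z$ and $(1+\eta)n\omega_z$ spurious features of each signature $z$. Since $\psi\le\psi_*$ and $\rho\le(1-\eta)/(8M_*)$, on $Z$ we have

$$G(P)\le(1-\eta)n\Gamma(P)+2\eta n\psi_*U(M)\le C'nU(M_*).$$

The original pool is $Z^+$, so Lemma 2 finishes the proof of (a).

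**(b) Zero error.** Write $m=M_*$ and use only the first $m$ models. Let $k$ be the number of these that learn a given feature. With $\ell=\lceil L/2\rceil$ and $F_\ell$ from Lemma 4, take

$$P=\frac km\,F_\ell\Big(1-\frac km\Big)^2 .$$

This is a linear form times $2\ell-2\le L-1$ real affine forms, so it is the profile of one merge. It is nonnegative and equals $1$ on the invariant features.

The total spurious weight, divided by $n$, converges in probability to

$$\sum_{k=1}^mc_kF_\ell(1-k/m)^2,\qquad c_k=\binom{m-1}{k-1}\int_0^1q^{k-1-\gamma}(1-q)^{m-k}\,dq .$$

We have $\sum_kc_k=1/(1-\gamma)$, which settles the case $m=1$. For $k\ge2$, the bound $q^{-\gamma}\le q^{-1}$ gives $c_k\le1/(k-1)$. Thus $c_k\le4/m$ when $m\ge2$ and $k>m/2$.

Since $\ell^2\ge m/4$, Lemma 4 gives $F_\ell(1-k/m)\le4/(m-k)$ for $k<m$. Splitting the sum at $m/2$ bounds it by

$$\frac{64}{(1-\gamma)m^2}+\frac4m\Big(1+\sum_{i\ge1}\frac{16}{i^2}\Big)\le\frac{C_\gamma}m .$$

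If $\rho\ge2C_\gamma/m$, the invariant weight exceeds the total spurious weight with probability tending to one. The merge is then correct for all votes. ∎

**The uniform WSE.** Its profile is $(|z|/M)^L$. By Jensen's inequality, its limiting spurious weight per $n$ is at least $\int q^L\,d\nu=1/(L-\gamma)$. For smaller $\rho$, it errs when all spurious features vote for the same wrong class.

### C.4 Proof of Proposition 4

Write $|z_j|/M=\sin^2\theta_j$. Since $z_j\ne0$, we have $\theta_j\ge M^{-1/2}$.

(a) We have $0\le P_\ell\le1$ and $\psi_*\le\tau$. So (5) shows that each feature contributes at least $\psi_*P_\ell(z_j)$ to $G(P_\ell)$. By Lemma 4,

$$\frac1L\sum_{\ell=1}^LP_\ell(z_j)\ge\frac18\min\{1,L^2\theta_j^2\}\ge\frac18\min\{1,L^2/M\}.$$

Sum over $j$, choose the $\ell$ that maximizes $\sum_jP_\ell(z_j)$, and apply Lemma 1.

(b) Put $h=L/\sqrt M$, $u_1=2\sin^2h$ and $\delta=13\tau u_1/\psi_*$. By enlarging $C$, we may assume $h\le\pi/4$ and $\delta\le1$, since otherwise the claim is vacuous. Consider

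$$\bar G=(1-\delta)\,G(2P_L)+\frac\delta L\sum_{\ell=1}^LG(P_\ell).$$

All weights here lie in $[0,2]$, so each feature contributes a nonnegative amount to each term. There are two cases.

- If $L\theta_j\le\pi/4$, then $2P_L(z_j)\in[u_1,1]$. The feature contributes at least $\tau u_1$ to $G(2P_L)$ if it is invariant, and at least $\psi(u_1)$ if it is spurious.
- If $L\theta_j>\pi/4$, the average of $P_\ell(z_j)$ over $\ell$ is at least $\frac18(\pi/4)^2\ge\frac1{13}$. The feature contributes at least $\delta\psi_*/13=\tau u_1\ge\psi(u_1)$ to $\bar G$.

Hence $\bar G\ge(1-\delta)\big(\tau u_1n_v+\psi(u_1)n_s\big)$. One of $G(2P_L),G(P_1),\dots,G(P_L)$ is at least $\bar G$, and $2P_L$ defines the same classifier as $P_L$.

Finally, $\delta=O(h^2)$, $u_1=2h^2(1-O(h^2))$ and $\psi(u_1)=\tau(1-p)u_1(1-O(h^2))$. Lemma 1 gives the claim. ∎

### C.5 Auxiliary Lemmas

**Lemma 1.** *For any real function $P$ on signatures, $f_P$ has error at most $(K-1)e^{-G(P)}$.*

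*Proof.* Fix $y$ and $c\ne y$, and let $\Delta_j=\mathbb I(\xi_j=y)-\mathbb I(\xi_j=c)$. By independence,

$$\mathbb P\Big(\sum_jP(z_j)\Delta_j\le0\Big)\le\mathbb E\exp\Big(-\tau\sum_jP(z_j)\Delta_j\Big)=e^{-G(P)}.$$

Sum over $c$. ∎

**Lemma 2 (Lower bound for all merge-based rules).** *Let $Z$ be a pool with at most $N$ spurious features, where $N\ge1$. Suppose $\mathcal E=\sup_{P\in\mathcal P_L}G(P)$ is finite, and put $t=\lceil3D^{3/2}\sqrt N\rceil$. Form $Z^+$ by adding $t$ spurious features of signature $\mathbf 1_A$ for each $A\subseteq[M]$ with $1\le|A|\le L$. Then, on $Z^+$,*

$$\mathcal R_L\ge\exp\big(-\mathcal E-CD^{5/2}\sqrt N\big).$$

*Proof.* **A sufficient statistic.** For $1\le|A|\le L$, define

$$\Lambda_A(z)=\sum_{B\supseteq A,\ |B|\le L}(-1)^{|B|-|A|}\prod_{m\in B}z(m).$$

These polynomials are integer valued, and $|\Lambda_A|\le D$. By Möbius inversion, $\Lambda_A(\mathbf 1_{A'})=\mathbb I(A=A')$ for $1\le|A'|\le L$. So they form a basis of $\mathcal P_L$. By (1), the outputs of all merges on $Z^+$ are determined by

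$$Y=(Y_A)_A,\qquad Y_A=\sum_{j\in Z^+}\Lambda_A(z_j)\,e_{\xi_j}.$$

**Approximate cancellation on $Z$.** Let $\mathbb P_c$ be the law of the votes given $y=c$. Put

$$\Delta_j=\mathbb I(\xi_j=1)-\mathbb I(\xi_j=2),\qquad r_A=\sum_{j\in Z}\Lambda_A(z_j)\Delta_j\in\mathbb Z .$$

Identify $v\in\mathbb R^D$ with $P_v=\sum_Av_A\Lambda_A$. Then $G(v)=-\log\mathbb E_1e^{-\tau\langle v,r\rangle}$.

For $\eta>0$, let $v$ maximize $G(v)-\eta\|v\|^2$. A maximizer exists because $G\le\mathcal E$. Comparing with $0$ gives $\eta\|v\|^2\le\mathcal E$. Define a probability measure on the votes of $Z$ by

$$\frac{d\mathbb Q}{d\mathbb P_1}=e^{G(v)-\tau\langle v,r\rangle}.$$

The votes remain independent under $\mathbb Q$, and invariant votes remain constant.

Stationarity of $v$ gives $\tau\,\mathbb E_{\mathbb Q}r=2\eta v$. Hence $\mathbb E_{\mathbb Q}\langle v,r\rangle\ge0$ and $\|\mathbb E_{\mathbb Q}r\|\le2\sqrt{\eta\mathcal E}/\tau$. Choose $\eta$ so that the last bound is at most $1$. Then $\mathbb E_{\mathbb Q}r_A^2\le D^2N+1\le2D^2N$, and

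$$\mathbb Q\big(\max_A|r_A|>t\big)\le\frac{2D^3N}{t^2}\le\frac29 .$$

Next let $u_j=P_v(z_j)$, so that $\langle v,r\rangle=\sum_ju_j\Delta_j$. For a spurious feature with $u_j\ne0$,

$$\operatorname{Var}_{\mathbb Q}\Delta_j\le4\,\mathbb Q(\Delta_j\ne-\operatorname{sgn}u_j)\le\frac4b\,e^{-\tau|u_j|}.$$

Since $u^2e^{-\tau|u|}$ is bounded, $\operatorname{Var}_{\mathbb Q}\langle v,r\rangle\le C_1N$.

Let $\Omega$ be the event that $\max_A|r_A|\le t$ and $\langle v,r\rangle\ge-2\sqrt{C_1N}$. Chebyshev's inequality gives $\mathbb Q(\Omega)\ge1-\frac29-\frac14>\frac12$. Changing the measure back,

$$\mathbb P_1(\Omega)\ge\tfrac12\exp\big(-\mathcal E-2\tau\sqrt{C_1N}\big). \tag{7}$$

**Exact cancellation on $Z^+$.** For $\xi\in\Omega$, let $\xi'$ be obtained by exchanging classes 1 and 2. Then $\mathbb P_2(\xi')=\mathbb P_1(\xi)$. The contribution of $Z$ to $Y_A$ under $\xi$, minus that under $\xi'$, is $r_A(e_1-e_2)$.

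The added features of signature $\mathbf 1_A$ contribute only to $Y_A$, each with weight one. Extend $\xi$ by letting the first $\max\{r_A,0\}$ of them vote 2 and the rest vote 1. Extend $\xi'$ in the same way, using $\max\{-r_A,0\}$.

The two extensions have the same value of $Y$. Both extension maps are injective, and the added votes have probability at least $b^{Dt}$ under either label. Therefore

$$\mathcal R_L\ge\frac1K\sum_{Y_0}\min\{\mathbb P_1(Y=Y_0),\,\mathbb P_2(Y=Y_0)\}\ge\frac{b^{Dt}}K\,\mathbb P_1(\Omega).$$

Combine this with (7) and $Dt\le4D^{5/2}\sqrt N$. ∎

**Lemma 3 (Classical).** *Equation (2) holds. Moreover, there are distributions $\pi_-,\pi_+$ on $\{0,1\}^M\setminus\{0\}$, each supported on at most $D+1$ points, such that $\mathbb E_{\pi_+}P=\kappa\,\mathbb E_{\pi_-}P$ for all $P\in\mathcal P_L$.*

*Proof.* The number $\kappa$ is the value of the linear program that minimizes $s$ subject to $1\le P(z)\le s$ for $z\ne0$. The dual maximizes $\sum_z\alpha_z$ over $\alpha\ge0$ and distributions $\pi_+$, subject to $\sum_z\alpha_zP(z)=\mathbb E_{\pi_+}P$ for all $P\in\mathcal P_L$. Take an optimal solution and put $\pi_-=\alpha/\kappa$. Carathéodory's theorem in $\mathbb R^D$ reduces each support without changing these expectations.

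For $L=1$, any feasible $P$ has $P(\mathbf 1)=\sum_mP(\mathbf 1_{\{m\}})\ge M$, and $P=|z|$ attains this. For $M=1$ we have $\kappa=1$.

For $M\ge2$, let $T_L$ be the Chebyshev polynomial and take

$$P(z)=1-T_L\Big(\frac{M+1-2|z|}{M-1}\Big)\Big/\,T_L\Big(\frac{M+1}{M-1}\Big).$$

The denominator is $\cosh(2L\chi)$, where $\chi=\operatorname{artanh}(M^{-1/2})\ge M^{-1/2}$. For $z\ne0$ the numerator lies in $[-1,1]$. Hence

$$\kappa\le\frac{\cosh(2L\chi)+1}{\cosh(2L\chi)-1}=1+\frac1{\sinh^2(L\chi)}\le1+\frac M{L^2}.$$

Conversely, average an optimal $P$ over permutations of the models. The result is $R(|z|)$, where $R$ has degree at most $L$, $R(0)=0$, and $1\le R(k)\le\kappa$ for $k\in[M]$.

Let $c=\max_{[0,M]}|R'|$, so that $c\ge1$. On $[0,M]$, the values of $R$ lie in $[-c/2,\ \kappa+c/2]$. Markov's inequality gives $c\le L^2(\kappa+c)/M$. Thus $M/L^2\le\kappa/c+1\le\kappa+1$. ∎

**Lemma 4.** *Let $F_\ell(s)=\prod_{i=1}^{\ell-1}\big(1-s/\sin^2(i\pi/\ell)\big)$. For $s=\sin^2\theta$ with $0<\theta\le\pi/2$,*

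$$\ell^2sF_\ell(s)=\sin^2(\ell\theta),\qquad 0\le F_\ell(s)\le\min\Big\{1,\frac1{\ell^2s}\Big\},$$

*and $F_\ell(s)\ge4/\pi^2$ if $s\le\ell^{-2}$. Furthermore,*

$$\frac1L\sum_{\ell=1}^L\sin^2(\ell\theta)\ge\frac18\min\{1,L^2\theta^2\}.$$

*Proof.* The ratio $\sin(\ell\theta)/\sin\theta$ is an even or odd polynomial in $\cos\theta$ of degree $\ell-1$, with zeros $\cos(i\pi/\ell)$. Its square is therefore a multiple of $\prod_i\big(\sin^2(i\pi/\ell)-s\big)$. The square equals $\ell^2$ at $s=0$, which gives the identity.

The upper bound on $F_\ell$ follows from $|\sin\ell\theta|\le\min\{1,\ell\sin\theta\}$. If $s\le\ell^{-2}$, then $\ell\theta\le\pi/2$, so $\sin\ell\theta\ge(2/\pi)\ell\sin\theta$.

For the last claim, suppose first that $L\theta\le\pi/2$. Then $\sin\ell\theta\ge2\ell\theta/\pi$, so the average is at least $4L^2\theta^2/(3\pi^2)\ge L^2\theta^2/8$.

Otherwise $L\ge2$ and $L\sin\theta\ge L\sin(\pi/(2L))\ge\sqrt2$. The average then equals

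$$\frac12-\frac{\sin(L\theta)\cos((L+1)\theta)}{2L\sin\theta}\ge\frac12-\frac1{2\sqrt2}>\frac18 .\qquad∎$$

**Lemma 5.** *Let $R$ have degree at most $L$ with $R(0)=0$, and let $I=\int|R|\,d\nu$. Put $\delta=\big((1-\gamma)/160\big)^{1/(1-\gamma)}$ and $q_0=\delta/L^2$. Then*

$$|R(1)|\le4L^2I,\qquad \int_0^{q_0}|R|\,d\nu\le\frac I4 .$$

*Proof.* Let $V$ have degree at most $k$, where $k\ge1$, and write $\|V\|$ for its maximum modulus on $[0,1]$. Markov's inequality gives $\|V'\|\le2k^2\|V\|$. On one side of a maximizer, $|V|$ therefore lies above a triangle of height $\|V\|$ and base $1/(2k^2)$. Hence

$$\|V\|\le4k^2\int_0^1|V|\,dq. \tag{8}$$

Let $W(q)=R(q)/q$, so that $I=\int_0^1|W|\,q^{-\gamma}dq$. Applying (8) to $W$ proves the first claim.

By Lemma 4, $F_L(q)\le(L^2q)^{-\gamma}$. Applying (8) to $WF_L$ with $k=2L$ gives $\|WF_L\|\le16L^{2-2\gamma}I$. On $[0,L^{-2}]$ we have $F_L\ge4/\pi^2$, so $|W|\le40L^{2-2\gamma}I$ there. Thus

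$$\int_0^{q_0}|W|\,q^{-\gamma}dq\le\frac{40\,\delta^{1-\gamma}}{1-\gamma}\,I=\frac I4 .\qquad∎$$
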